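# Worst-Case Limits of Fast Sparse Fault Detection Under the Exponential Time Hypotheses

Claude

*Autonomous unpublished manuscript*

***Abstract*— Joint sparse constrained canonical correlation analysis (JSCCCA) is NP-hard. This does not by itself limit fault detection (FD), because a detector outputs only an alarm. We prove a limit that applies to every detector. Consider a Gaussian sample from $n$ sensors with known covariance $\Sigma$ and an additive fault on at most $s$ sensors, where $s$ grows regularly and $s\le n^\theta$ for a fixed $\theta<1/2$. Assume the randomized strong exponential time hypothesis (SETH). Then there is $c>0$ such that every algorithm with total design and monitoring time $n^{cs}$ fails, for some $\Sigma\preceq I$, on a fault of energy at least $cs\log n$, although the minimax energy for that $\Sigma$ is constant. Limit checks on individual sensors attain order $s\log n$, so the bound is tight. For $\sqrt n\le s\le n/2$, the gap for polynomial-time detectors is $n^{1/2-o(1)}$, which the classical $T^2$ chart matches. The same lower bounds separate fast detectors from the optimal JSCCCA chart, even when both views are whitened. They also hold for polynomially conditioned covariances if $\Sigma\preceq I$ is dropped. For small $\theta$, the randomized exponential time hypothesis (ETH) suffices.**

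***Index Terms*— Canonical correlation analysis (CCA), computational lower bound, fault detection (FD), minimax testing, sparsity.**

## I. Introduction

Data-driven FD usually monitors the $T^2$ statistic of a residual built from a few latent variables. Xiu *et al.* [1] proposed JSCCCA, which chooses these variables under $\ell_{2,0}$-norm constraints. They report improved detection at low cost, and they analyze convergence to a stationary point under a scalable restricted isometry property (SRIP). The underlying goal is to obtain the sensitivity of the best sparse chart from a fast algorithm.

Finding the best sparse canonical pair is NP-hard [2]. However, a detector need not find it. It may use dense residuals, many charts, a convex relaxation, or a neural network. The question for FD is whether *any* fast method can be as sensitive.

The same question arises for sparse mean shifts. With independent unit-variance noise, the minimax energy has order $s\log(1+n/s^2)$ for $s\le\sqrt n$ and order $\sqrt n$ otherwise [3], [4]. Correlation can lower this limit, and fast optimal tests are known for special covariances [5], [6]. The cost of near-optimal tests for structured alternatives is also discussed in [7].

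Existing computational lower bounds are mainly of two kinds. The first kind starts from worst-case hardness but covers only algorithms that return a sparse solution [2], [8], [9], [10]. The second kind covers arbitrary procedures but starts from planted clique [11], [12] or from lattice problems [13]. There are known obstacles to basing the second kind on NP-hardness through polynomial-time reductions [14]. We know of no earlier lower bound for all tests of a sparse Gaussian mean that follows from the hardness of satisfiability.

This article makes three contributions.

1) We turn any detector into a search algorithm. If an alarm rule responds to a hidden sparse fault, its Hoeffding decomposition identifies faulty coordinates much more often than blind guessing does.
2) Under randomized SETH, we prove a worst-case energy gap of order $s\log n$ for $s\le n^\theta$, $\theta<1/2$, and of $n^{1/2-o(1)}$ for $\sqrt n\le s\le n/2$. The gap holds against both the minimax limit and the optimal JSCCCA chart. Randomized ETH gives the first gap for small $\theta$.
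3) We show that for $\Sigma\preceq I$ these bounds are matched by two classical methods, namely per-sensor limit checks and the full $T^2$ chart.

Several ingredients are borrowed. The search for heavy coefficients follows Goldreich and Levin [15] and Kushilevitz and Mansour [16]. The use of a modified Vandermonde matrix to encode a sum is due to Khachiyan [17] and Erickson [18]. The accounting of guesses is in the spirit of [19]. Our additions are the inequality that links detection power to the probability of a correct guess, the models that hide a solution as a flat fault, and the reduction that combines them.

Section II gives the preliminaries. Section III constructs the models and the search algorithm, and Section IV proves the lower bound. Section V discusses tightness and scope, and Section VI concludes.

## II. Notations and Preliminaries

### A. Notations

The Euclidean and operator norms are written $\|\cdot\|$. A vector is $s$-sparse if it has at most $s$ nonzero entries, and $\mathbf 1_W$ is the indicator vector of $W$. The letter $g$ denotes a standard Gaussian vector, and $C$ denotes an absolute constant. Logarithms are natural unless marked.

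An integer sequence $s=s(n)$ is *regular* if it is unbounded, computable in time polynomial in $n$, and satisfies $s(n)\le s(n+1)\le s(n)+1$ and $s(n)\le n/2$.

### B. Preliminaries

*Definition 1:* A detector observes $z\sim N(f,\Sigma)$ with $\Sigma\succ0$ and may raise an alarm. Its false alarm rate $\mathrm{FAR}$ is the alarm probability at $f=0$. Its fault detection rate $\mathrm{FDR}(f)$ is the alarm probability at $f$. The *energy* of $f$ is $\|f\|^2$.

The *minimax energy* $E^*(\Sigma,s)$ is the infimum of all $E$ such that some detector has $\mathrm{FAR}\le0.05$ and $\mathrm{FDR}(f)\ge0.95$ for every $s$-sparse $f$ of energy at least $E$.

A residual $r=G^\top z$ of dimension $d$ gives the chart $T^2=r^\top(G^\top\Sigma G)^{-1}r$. This statistic is $\chi^2_d$ with noncentrality
$$\Delta=f^\top G(G^\top\Sigma G)^{-1}G^\top f\le f^\top\Sigma^{-1}f .$$
Equality holds for the *full chart* $G=I$. The mean is $d+\Delta$ and the variance is $2d+4\Delta$. By Chebyshev's inequality, a chart with $\mathrm{FAR}=0.025$ therefore satisfies
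$$\Delta\ge C\sqrt d\ \Longrightarrow\ \mathrm{FDR}\ge0.95. \tag{1}$$

*Lemma 2:* Let $\lambda$ be the minimum of $f^\top\Sigma^{-1}f$ over $s$-sparse unit vectors.

1) We have $E^*\ge1/\lambda$, and the full chart detects all $s$-sparse faults of energy at least $C\sqrt n\,E^*$.
2) If $\Sigma\preceq I$, the rule $\max_i|z_i|>\sqrt{2\log(40n)}$ detects all $s$-sparse faults of energy at least $Cs\log n$.

Here detection means $\mathrm{FAR}\le0.05$ and $\mathrm{FDR}\ge0.95$.

*Proof:* Pinsker's inequality gives $\mathrm{FDR}(f)-\mathrm{FAR}\le\frac12(f^\top\Sigma^{-1}f)^{1/2}$, so $E^*\ge1/\lambda$. The rest of 1) follows from (1). In 2), a union bound controls the FAR. Some $|f_i|$ is at least $\sqrt{C\log n}$, which exceeds the limit by two. ■

*Definition 3:* Fix $s$ and a sufficiently large absolute constant $C_0$. Each task below specifies its inputs and its *target faults at energy $E$*.

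- **Task 1 (bounded noise).** The input is an $n\times n$ covariance $\Sigma\preceq I$ with $1/2\le E^*(\Sigma,s)\le C_0$. The targets are the $s$-sparse faults with $\|f\|^2\ge E$.
- **Task 2 (polynomial conditioning).** This is Task 1 with $\Sigma\preceq I$ replaced by the requirement that $\Sigma$ has condition number at most $n^{20}$.
- **Task 3 (JSCCCA).** Here $z=(x,y)$ with $x,y\in\mathbb R^n$ and $\Sigma_x=\Sigma_y=I$, so both SRIP constants equal one. The one-component JSCCCA problem
$$\max\ a_x^\top\Sigma_{xy}a_y\quad\text{s.t. } a_x,a_y \text{ are $s$-sparse unit vectors} \tag{2}$$
is promised to have a unique solution up to sign, with value $\rho$. Its chart is
$$T^2=(a_x^\top x-\rho\,a_y^\top y)^2/(1-\rho^2).$$
The targets are the $s$-sparse faults on $x$ that give this chart noncentrality at least $E$.

An algorithm *solves* a task at energy $E$ with advantage $\delta$ if $\mathrm{FDR}(f)\ge\mathrm{FAR}+\delta$ for every input and every target fault.

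Without a time limit, all three tasks can be solved at constant energy. For Task 3, this follows from (1).

Algorithms are randomized. They receive $s$ and a rational $\Sigma$ of bit length polynomial in $n$, and they read binary digits of $z$ on demand. Running time includes both off-line design and online monitoring. Detectors trained on fault-free data are covered, since such data can be simulated from $\Sigma$.

Let $e_k$ be the infimum of all $\eta$ such that $k$-SAT on $m$ variables has a bounded-error algorithm running in time $O(2^{\eta m})$. Randomized ETH states that $e_3>0$, and randomized SETH states that $e_k\to1$ [20]. We use the following consequence.

*Lemma 4:* Call $\eta\in(0,1)$ *hard* if there are integers $k,K$ with the following property. No randomized algorithm running in time $O(2^{\eta m})$ finds, with probability at least $1/2$, the solution of every uniquely satisfiable $k$-CNF with $m$ variables and at most $Km$ clauses.

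Under randomized ETH, some $\eta$ is hard. Under randomized SETH, every $\eta<1$ is hard.

*Proof:* Let $e_k'$ be the exponent for formulas with at most one solution. By [21], $e_3>0$ implies $e_3'>0$, and $\lim_k e'_k=\lim_k e_k$.

For each $\varepsilon>0$, the sparsification lemma [22] rewrites a $k$-CNF, in time $2^{\varepsilon m}\mathrm{poly}(m)$, as a disjunction of at most $2^{\varepsilon m}$ $k$-CNFs. These use the same variables and have at most $K(k,\varepsilon)m$ clauses each. If the original formula has exactly one solution, then each disjunct has at most one, and some disjunct has exactly one. Taking $\varepsilon<e'_k-\eta$ shows that every $\eta<e_k'$ is hard. ■

## III. From Detection to Search

This section hides the solution of a formula as a target fault. It then gives an algorithm that uses a detector to recover the solution.

### A. Model Construction

Fix integers $k,K$, a rational $\theta\in(0,1/2)$, and a regular sequence $s$. Put
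$$s_*=\min\{s,\lfloor n^\theta\rfloor\},\qquad b=\Big\lfloor \frac{s_*}{2kK+2}\Big\rfloor,\qquad L=\lfloor(1-\theta)\log_2n\rfloor-1 .$$
Consider a uniquely satisfiable $k$-CNF with $m$ variables and $M\le Km$ clauses. Choose the least $n$ with $bL\ge m$. Both $b$ and $L$ tend to infinity in steps of at most one. Hence
$$bL=(1+o(1))m,\qquad b=o(m),\qquad \log n=o(m). \tag{3}$$
Throughout, $m$ is large enough. In particular, $m\le n$.

We first form a selection problem. It consists of *blocks* of *labels*, and each label $\ell$ has a code $\omega(\ell)\in\mathbb Z_{\ge0}^M$.

1) Split the variables into $b$ *main blocks* of at most $L$ variables each. The labels of a main block are the assignments to its variables. The code of a label counts, for each clause, the literals that it makes true.
2) Split the clauses into at most $2kKb$ groups of at most $\lfloor L/k\rfloor$ clauses. Each group gives a *slack block*. Its labels and codes are the vectors with entries in $\{0,\dots,k-1\}$ that are supported on the group.
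3) Add blocks having one label of code zero, until there are $s$ blocks for Tasks 1 and 3, or $s-1$ blocks for Task 2.

A *selection* takes one label from each block. Every entry of its code sum is less than $2k$. The sum equals $\omega^*=(k,\dots,k)$ exactly when the main labels satisfy the formula and the slack labels take their forced values. Thus there is one such selection, which we call the *solution*.

If several labels of a block share a code, keep only one of them. By uniqueness, no label of the solution is removed.

There are fewer than $s_*$ main and slack blocks, and each has at most $2^L\le n^{1-\theta}/2$ labels. Hence there are at most $n-1$ labels in total. We use them as coordinate indices and call the unused coordinates *padding*.

For a nonempty set $U$ of main blocks, write $u=|U|$. Let $W_U$ be the set of solution labels in these blocks.

*Definition 5:* A *hiding model* for $U$ is an input $\Sigma$ of a task together with a rational matrix $R$ such that $RR^\top=\Sigma$. The matrix has $O(n)$ columns, and the labels index some of them. We require a vector $v$ and a number $\kappa>0$ such that
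$$u\kappa^2\le1,\qquad \|v-\kappa\mathbf 1_{W_U}\|\le1/n, \tag{4}$$
and such that $\sqrt E\,Rv$ is a target fault at energy $E$ for every $E>0$.

Tasks 1 and 3 use the following subspace.

*Lemma 6:* From the formula and $U$, one can compute in time $\mathrm{poly}(n)$ a rational orthogonal projector $\Pi$ on $\mathbb R^n$ and a rational $\zeta\in(0,1)$ with these properties.

1) The $s$-sparse vectors in the range of $\Pi$ are exactly the multiples of one unit vector $w$.
2) We have $\|w-u^{-1/2}\mathbf 1_{W_U}\|\le1/n$.
3) Every $s$-sparse unit vector $f$ satisfies $|\langle f,w\rangle|\ge1/2$ or $\|(I-\Pi)f\|\ge\zeta$.

*Proof:* Read the codes and $\omega^*$ as integers in base $2k$. They lie in $[0,\Omega)$ with $\Omega=(2k)^M$, and adding the codes of a selection produces no carries. Put $H=n^3\Omega$ and $c_i=(s+1)^i$. Give each label $\ell$ of block $i$ the node
$$t_\ell=Hc_i+\omega(\ell),\qquad\text{and set}\quad t^*=H\sum_{i=1}^s c_i+\omega^* .$$
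The nodes are distinct.

Suppose that $s$ nodes sum to $t^*$, with $m_i$ of them in block $i$. Since $H>s\Omega$, we get $\sum_i m_ic_i=\sum_i c_i$. Uniqueness of base-$(s+1)$ digits gives $m_i=1$ for all $i$. Hence the nodes form the solution. Conversely, the nodes of the solution sum to $t^*$.

Let $\kappa_i=1$ for $i\in U$ and $\kappa_i=n^{-2}$ otherwise. For $\ell$ in block $i$, define
$$d_\ell=\Big(\kappa_i\prod_{j\ne i}H(c_i-c_j)\Big)^{-1}.$$
Let $\mathcal K$ consist of the vectors $\beta$ that vanish on the padding and satisfy
$$\sum_\ell d_\ell\,\beta_\ell\, p(t_\ell)=0\quad\text{for } p(t)=1,\ t,\ \dots,\ t^{s-2},\ \text{and}\ t^s-t^*t^{s-1}. \tag{8a}$$
Let $\Pi$ be the orthogonal projector onto $\mathcal K$.

Take a nonzero $s$-sparse $\beta\in\mathcal K$. The first $s-1$ equations form a Vandermonde system. They force the support $S$ to have exactly $s$ elements, and
$$d_\ell\beta_\ell\ \propto\ \prod_{\ell'\in S\setminus\{\ell\}}(t_\ell-t_{\ell'})^{-1}.$$
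These are the weights of the divided difference on the nodes of $S$. That divided difference equals $1$ on $t^{s-1}$ and $\sum_{\ell\in S}t_\ell$ on $t^s$. The last equation therefore holds if and only if the nodes sum to $t^*$. This proves 1).

If $\ell_i$ is the solution label in block $i$, the resulting vector is proportional to
$$\beta_{\ell_i}=\kappa_i\prod_{j\ne i}\Big(1+\frac{\omega(\ell_i)-\omega(\ell_j)}{H(c_i-c_j)}\Big)^{-1}=\kappa_i\big(1+O(n^{-2})\big).$$
Thus $\|\beta-\mathbf 1_{W_U}\|=O(n^{-3/2})$. Normalizing gives 2).

For 3), clear denominators to write $\mathcal K=\ker A$ with an integer matrix $A$. Let $\Gamma\ge\|A\|$ be the sum of the absolute values of its entries. All these numbers have polynomial bit length.

Let $f$ be an $s$-sparse unit vector with support $S$ and $|\langle f,w\rangle|<1/2$, and let $A_S$ be the corresponding column submatrix. The product of the nonzero eigenvalues of $A_S^\top A_S$ is a positive integer. Hence every nonzero singular value of $A_S$ is at least $\Gamma^{1-s}$.

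By 1), $\ker A_S$ is contained in the span of $w$. The component of $f$ orthogonal to $\ker A_S$ therefore has norm at least $1/2$. It follows that
$$\Gamma\,\|(I-\Pi)f\|\ge\|Af\|\ge\Gamma^{1-s}/2 .$$
Take $\zeta=\Gamma^{-s}/2$. ■

*Lemma 7:* For each of the three tasks and each nonempty $U$, a hiding model can be computed from the formula in time $\mathrm{poly}(n)$.

*Proof:* Let $\Pi,\zeta,w$ be as in Lemma 6, and put $h=\zeta/(2n)$.

*Task 1.* Take
$$R=\Pi+h(I-\Pi),\qquad \Sigma=R^2\preceq I,\qquad v=w,\qquad \kappa=u^{-1/2}.$$
Then (4) holds, and $Rv=w$ is an $s$-sparse unit vector. Since $w^\top\Sigma^{-1}w=1$, Lemma 2 gives $E^*\ge1$.

Now let $f$ be any $s$-sparse unit vector. By Lemma 6, either the chart of $w^\top z$ has noncentrality at least $1/4$, or the full chart has noncentrality at least $\zeta^2/h^2=4n^2$. Running both charts and applying (1) gives $E^*\le C_0$.

*Task 3.* Put $\rho=(1-h^2)/(1+h^2)$ and $\sigma=2h/(1+h^2)$, so that $\rho^2+\sigma^2=1$. Define $R$ on $g=(g_1,g_2)$ by
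$$x=(\sigma\Pi+I-\Pi)g_1+\rho\Pi g_2,\qquad y=g_2 .$$
Then $\Sigma_x=\Sigma_y=I$ and $\Sigma_{xy}=\rho\Pi$. For unit vectors, $a_x^\top\Pi a_y\le1$, with equality exactly when $a_x=a_y$ lies in the range of $\Pi$. Hence the solution of (2) is $\pm(w,w)$, with value $\rho$.

Take $v=(w,0)$ and $\kappa=u^{-1/2}$. The fault $\sqrt E\,Rv=(\sigma\sqrt E\,w,0)$ is $s$-sparse and gives the JSCCCA chart noncentrality $E$.

*Task 2.* Here there are $s-1$ blocks. Name one unused coordinate $0$. For $\beta\in\mathbb R^n$, let $Q\beta$ list the quantities
$$\sum_{\ell\in\text{block }i}\beta_\ell-\beta_0\quad(i=1,\dots,s-1),\qquad \sum_\ell\beta_\ell\,\omega(\ell)-\beta_0\,\omega^*\in\mathbb R^M .$$
Let $\beta^*$ be the indicator of coordinate $0$ and the solution labels, so that $Q\beta^*=0$.

Put $\kappa=1/\lceil\sqrt u\rceil$. Let $D$ be diagonal, with entries $\kappa$ on the labels of blocks in $U$ and $n^{-2}$ elsewhere. Let $F$ be diagonal, with entry $1$ at coordinate $0$ and $n^{-3}$ elsewhere. Define
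$$Z=\begin{pmatrix}D\\ n^3Q\end{pmatrix}F^{-1},\qquad \Sigma=(Z^\top Z)^{-1},\qquad R=\Sigma Z^\top .$$
Then $RR^\top=\Sigma$. The singular values of $Z$ lie between $n^{-2}$ and $O(n^7)$, so $\Sigma$ has condition number at most $n^{20}$.

Set $f^*=F\beta^*$ and $v=Zf^*=(D\beta^*,0)$. Then (4) holds and $1/4\le\|v\|^2\le2$. Moreover, $Rv=f^*$ is $s$-sparse and $\|f^*\|\ge1$. Lemma 2 gives $E^*\ge1/2$.

To bound $E^*$ from above, let $f=F\beta$ be an $s$-sparse unit vector. Its noncentrality in the full chart is
$$\|Zf\|^2=\|D\beta\|^2+n^6\|Q\beta\|^2 .$$
If $|\beta_0|<1/2$, then $\|\beta\|\ge n^3/2$, and this noncentrality is at least $n^2/4$. If $\|Q\beta\|\ge n^{-2}$, it is at least $n^2$.

In the remaining case, $|\beta_0|\ge1/2$ and every block sum is within $n^{-2}$ of $\beta_0$. Each block then contains a nonzero entry. By sparsity, each contains exactly one, and the padding vanishes.

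Let $\beta'$ be the indicator of the support of $\beta$. Each entry of $\beta-\beta_0\beta'$ is less than $n^{-2}$ in magnitude. Hence each entry of $\beta_0Q\beta'$ is at most $(1+2k)n^{-2}<1/2$ in magnitude. Since $Q\beta'$ is integral, it is zero, and so $\beta'=\beta^*$.

The nonzero entries of $\beta$ have one sign and magnitude at least $1/4$. Therefore $|\langle Zf,v\rangle|\ge\|v\|^2/4$. The chart of $f^{*\top}\Sigma^{-1}z$ thus has noncentrality
$$\langle Zf,v\rangle^2/\|v\|^2\ge1/64 .$$
Running this chart together with the full chart gives $E^*\le C_0$ by (1). ■

### B. Search Algorithm

Given a detector and a hiding model, let $\varphi(g)\in[0,1]$ be the probability of an alarm on the input $Rg$. Write its Hoeffding decomposition as $\varphi=\sum_J\varphi_J$, where $J$ ranges over sets of coordinates of $g$ [23, Sec. 8.3]. The component $\varphi_J$ depends only on the coordinates in $J$ and has mean zero in each of them. The components are orthogonal. Put
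$$P(J)=\mathbb E\,\varphi_J(g)^2,\qquad\text{so that}\quad\sum_JP(J)\le1 .$$

Algorithm 1 uses these weights as a distribution for guessing labels. After each guess it builds a new model, in which the fault is concentrated on the blocks that are still unknown.

---
**Algorithm 1** Search With a Detector

**Input:** A formula, a detector with energy $E$ and advantage $\delta$, and $\gamma\in(0,1)$.

**Initialize:** $U$ is the set of all main blocks.

**While** $u=|U|>\gamma b$ **do**

1: Build the hiding model for $U$ by Lemma 7.

2: Compute estimates $\widehat P(J)$ by Lemma 9 below, with $\tau=\delta^22^{-u-4}e^{-E}$.

3: Draw $J$ with probability $\widehat P(J)$. Fail if the estimates sum to more than one, if no set is drawn, or if $J$ is not a nonempty set of labels from distinct blocks of $U$.

4: Record the labels in $J$ and remove their blocks from $U$.

**End while**

**Output:** Try all labels for the blocks left in $U$, and return a satisfying assignment if one is found.

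---

## IV. Complexity Analysis

### A. Information Contained in a Detector

The first lemma converts detection power into correct guesses. It assumes nothing about the form of the detector.

*Lemma 8:* Let $\varphi$ take values in $[0,1]$, let $|W|=u\ge1$, and suppose that
$$\mathbb E\varphi(g+\mu\mathbf 1_W)-\mathbb E\varphi(g)\ge\varepsilon>0 .$$
If $0<\tau\le\varepsilon^22^{-u-2}e^{-u\mu^2}$ and $B\ge16ue^{\mu^2}/\varepsilon^2$, then
$$\sum_{\substack{\emptyset\ne J\subseteq W\\ P(J)\ge\tau}}P(J)\,B^{|J|}\ge2. \tag{5}$$

*Proof:* The likelihood ratio of the shift is $\prod_{i\in W}(1+\xi_i)$, where $\xi_i=e^{\mu g_i-\mu^2/2}-1$. The $\xi_i$ are independent and centered, with variance $\nu=e^{\mu^2}-1$. The product $\prod_{i\in J}\xi_i$ is orthogonal to every component of $\varphi$ except $\varphi_J$. Expanding the likelihood ratio gives
$$\varepsilon\le\sum_{\emptyset\ne J\subseteq W}\mathbb E\Big[\varphi_J\prod_{i\in J}\xi_i\Big]\le\sum_{\emptyset\ne J\subseteq W}\sqrt{P(J)\,\nu^{|J|}} .$$
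The sets with $P(J)<\tau$ contribute at most
$$\sqrt\tau\,(1+\sqrt\nu)^u\le\sqrt\tau\,(2e^{\mu^2})^{u/2}\le\varepsilon/2 .$$
Let $\Lambda$ be the left side of (5). The Cauchy–Schwarz inequality on the remaining sets gives
$$\frac{\varepsilon^2}4\le\Lambda\Big[\Big(1+\frac\nu B\Big)^u-1\Big]\le\Lambda\cdot\frac{2u\nu}B\le\Lambda\cdot\frac{\varepsilon^2}8 .$$
Hence $\Lambda\ge2$. ■

The second lemma finds the sets in (5). It is the method of [15], [16], applied to the Hoeffding decomposition.

*Lemma 9:* Suppose that $\varphi:\mathbb R^N\to[0,1]$ is accessible through independent random bits of mean $\varphi(g)$. Given $u$ and $\tau\in(0,1)$, one can use $(N2^u/\tau)^{O(1)}$ queries and operations to list nonnegative estimates $\widehat P(J)$, with unlisted sets having estimate zero. With probability at least $2/3$, the following both hold.

1) $\widehat P(J)\le P(J)$ for every $J$.
2) $\widehat P(J)\ge P(J)/2$ whenever $|J|\le u$ and $P(J)\ge\tau$.

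Each query point is marginally standard Gaussian.

*Proof:* Let $g,g'$ be standard Gaussian vectors that agree on a set $S$ and are independent elsewhere. Then
$$\Psi(S):=\mathbb E\,\varphi(g)\varphi(g')=\sum_{J\subseteq S}P(J).$$
For $S\subseteq\{1,\dots,i\}$, let $P_i(S)$ be the total weight of all $J$ with $J\cap\{1,\dots,i\}=S$. Inclusion–exclusion gives
$$P_i(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\Psi\big(S'\cup\{i+1,\dots,N\}\big).$$
For $|S|\le u$, sampling and Hoeffding's inequality estimate this value within $\tau/4$. The failure probability can be made at most $\tau/(12N)$ within the stated budget.

Start from $S=\emptyset$ at level $0$. At level $i$, extend each retained set by either including or excluding $i$. Retain an extension if its size is at most $u$ and its estimate is at least $3\tau/4$. Abort if more than $2/\tau$ sets are retained.

There are at most $4N/\tau$ estimates, so all are accurate with probability at least $2/3$. On that event, every retained set has weight at least $\tau/2$, and no abort occurs. Also, every prefix of a set $J$ with $|J|\le u$ and $P(J)\ge\tau$ is retained. At level $N$, output each retained estimate minus $\tau/4$. ■

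### B. Theoretical Guarantee

*Theorem 10:* Assume one of the following.

1) Randomized SETH holds, and $\theta\in(0,1/2)$ is rational.
2) Randomized ETH holds, and $\theta>0$ is a sufficiently small rational number.

Then there is $c>0$ with the following property. Let $s$ be regular, let $s_*=\min\{s,\lfloor n^\theta\rfloor\}$, and let $\delta\in(0,1)$ be fixed. For each of Tasks 1, 2, and 3, no algorithm running in time $n^{cs_*}$ solves the task at energy
$$E=c\,s_*\log n$$
with advantage $\delta$ for all large $n$.

*Proof:* By Lemma 4, there is a hard $\eta>\theta/(1-\theta)$. Fix its integers $k,K$. The constants $\gamma,c\in(0,1)$ are chosen at the end. Suppose that the detector exists, and run Algorithm 1 on a uniquely satisfiable formula.

*Progress in one step.* Let $u=|U|>\gamma b$. By Definition 5,
$$\mathbb E\varphi(g+\sqrt E\,v)-\mathbb E\varphi(g)=\mathrm{FDR}(\sqrt E\,Rv)-\mathrm{FAR}\ge\delta .$$
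Put $\mu=\kappa\sqrt E$. By (4) and Pinsker's inequality, replacing $\sqrt E\,v$ by $\mu\mathbf 1_{W_U}$ changes the left side by at most $\sqrt E/n=o(1)$. Also, $u\mu^2\le E$ and $\mu^2\le E/(\gamma b)$.

Lemma 8 therefore applies with $\varepsilon=\delta/2$, the value of $\tau$ in Algorithm 1, and
$$B=64\,\delta^{-2}\,b\,e^{E/(\gamma b)} .$$
Whenever the procedure of Lemma 9 succeeds, we obtain
$$\sum_{\emptyset\ne J\subseteq W_U}\widehat P(J)\,B^{|J|}\ge1. \tag{6}$$

*Finite precision.* The procedure makes $2^{O(m)}$ queries, and each reads at most $n^{cs_*}$ digits of $Rg$. Every coordinate of $Rg$ is Gaussian with variance at least $2^{-\mathrm{poly}(n)}$. Approximating $g$ to $\mathrm{poly}(n,n^{cs_*})$ bits thus reproduces the digits of one query, except with probability $2^{-m^2}$.

Hence the simulated procedure gives (6), with estimates summing to at most one, with probability at least $1/2$.

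*Probability of success.* Let $p(U)$ be the probability of returning the solution from state $U$, given that all labels recorded so far are correct. We claim that
$$p(U)\ge(2B)^{-|U|}.$$
If $|U|\le\gamma b$, the final enumeration gives $p(U)=1$. Otherwise, every nonempty $J\subseteq W_U$ passes step 3 and records only correct labels. By induction and (6), conditional on success of the procedure, the probability of returning the solution is at least
$$\sum_{\emptyset\ne J\subseteq W_U}\widehat P(J)\,(2B)^{|J|-u}\ge2\,(2B)^{-u}.$$
Multiplying by $1/2$ proves the claim. Consequently, $\lceil(2B)^b\rceil$ independent runs find the solution with probability at least $1-1/e$.

*Running time.* One run has at most $b$ iterations. By Lemmas 7 and 9, each costs $(n\,2^b e^E n^{cs_*})^{O(1)}$. The final enumeration costs $2^{\gamma bL}\mathrm{poly}(n)$. Since $n^{cs_*}=e^E$, the binary logarithm of the total time is at most
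$$b\log_2b+\gamma bL+O(E/\gamma)+O(b+\log n). \tag{7}$$

Now $b\le n^\theta$ and $L=(1-\theta)\log_2n-O(1)$. By (3),
$$b\log_2b\le\Big(\frac\theta{1-\theta}+o(1)\Big)m .$$
Also, $s_*\le2(2kK+2)b$, so $E=O(ckKm)$. Thus (7) is at most
$$\Big(\frac\theta{1-\theta}+\gamma+\frac{C\,c\,kK}\gamma+o(1)\Big)m .$$
Choose $\gamma$, and then $c$, so that the bracket is less than $\eta$ for large $m$. These choices depend on neither $s$ nor $\delta$. The resulting algorithm contradicts the hardness of $\eta$. ■

## V. Consequences and Discussion

### A. Tightness

*Corollary 11:* Assume randomized SETH, and let $s$ be regular. Consider polynomial-time detectors with $\mathrm{FAR}\le0.05$ and $\mathrm{FDR}\ge0.95$ on all target faults.

1) If $s\le n^\theta$ for a fixed $\theta<1/2$, then Task 1 is solvable at energy $Cs\log n$. For some $c>0$, none of the three tasks is solvable at energy $cs\log n$.
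2) If $s\ge\sqrt n$, then all three tasks are solvable at energy $C\sqrt n$. None is solvable at energy $n^{1/2-\varepsilon}$, for any fixed $\varepsilon>0$.

*Proof:* The upper bounds for Tasks 1 and 2 follow from Lemma 2. For Task 3, the noncentrality of the full chart is at least that of the JSCCCA chart, so (1) applies.

For the lower bounds, note that $n^{cs_*}$ eventually exceeds every polynomial. In 1), increase $\theta$ to a rational number below $1/2$ and apply Theorem 10 with $s_*=s$. In 2), apply it with a rational $\theta\in(1/2-\varepsilon,1/2)$. ■

Thus, in the worst case of Task 1, fast detectors gain at most a constant factor over per-sensor limit checks when $s\le n^\theta$. When $s\ge\sqrt n$, they gain no power of $n$ over the full chart. Yet constant energy is statistically sufficient on the same inputs.

For Task 3 with $s\le n^\theta$, the time bound is also optimal up to the constant in the exponent. Enumerating supports solves (2) in time $n^{O(s)}$.

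### B. Scope

The lower bound for Task 3 is not caused by a near tie between very different charts. In its hiding model, the JSCCCA residual has variance $\sigma^2\le\zeta^2/n^2$. Suppose instead that $a_x$ is an $s$-sparse unit vector with $|\langle a_x,w\rangle|<1/2$. By Lemma 6, every residual $a_x^\top x-a_y^\top y$ then has variance at least $\zeta^2\ge n^2\sigma^2$.

Three restrictions should be kept in view.

1) The results are worst-case over covariances. They do not conflict with good performance on particular processes, such as those studied in [1].
2) The models for Tasks 1 and 3 have exponentially small covariance eigenvalues, although their bit length is polynomial. Task 2 avoids this but does not satisfy $\Sigma\preceq I$.
3) Off-line time is counted. With unlimited design time, one or two charts suffice online for each hiding model.

## VI. Conclusion

This article has shown that the computational difficulty of sparse variable selection carries over to FD itself. Under randomized SETH, no fast detector of any form attains the sensitivity of the optimal JSCCCA chart, or the sparse minimax limit, on all covariances. The energy loss is at least of order $s\log n$ for $s\le n^\theta$ with $\theta<1/2$, and it is $n^{1/2-o(1)}$ for $\sqrt n\le s\le n/2$. The proof uses only input–output access to the detector.

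Two questions remain open. The first is whether the gap persists when bounded noise and polynomial conditioning are imposed together. The second is whether randomized ETH alone gives the full range $\theta<1/2$.
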